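# Scalable k-Way Constrained Clustering from Random Labels: An Approximation Ratio Independent of the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained clustering asks for $k$ disjoint clusters, each cutting little weight in a must-link graph $G$ relative to what it cuts in a cannot-link graph $H$. Suppose that every node reveals its cluster in a hidden solution independently with probability $\varepsilon$. We give an algorithm that, with probability $0.99$, finds exactly $k$ disjoint clusters whose worst ratio is within a factor $O(\log^5(\varepsilon^{-1}\log 2k))$ of that of the hidden solution. The factor does not depend on $H$, or on the size, weights or conductance of $G$. For integer weights and fixed $\varepsilon$, the running time is nearly linear in the input size plus the total weight of $G$, and hence nearly linear for unweighted $G$. The main step builds one tree that dominates all cuts of $G$ and approximates all $k$ hidden cuts. For such trees our factor is optimal up to the exponent $5$.

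## 1 Introduction

Cucuringu, Koutis, Chawla, Miller and Peng [CKC+16] express constrained clustering through two graphs. Affinities and must-link constraints form a graph $G$, and cannot-link constraints form a graph $H$. The goal is to find $k$ disjoint clusters that minimize the largest ratio of $G$-cut to $H$-cut. Their method relaxes this to a generalized eigenvalue problem and runs in nearly-linear time.

Its guarantee, a generalized Cheeger inequality, leaves three things unexplained. It covers only $k=2$. Its approximation factor is inversely proportional to the conductance of $G$, so it is weakest on data with pronounced clusters. Finally, it does not say what supervision is worth, although the synthetic and social-network experiments of [CKC+16] obtain their constraints by labeling random nodes.

We address all three points with a different algorithm for the same objective. If a random $\varepsilon$-fraction of the nodes is labeled according to a hidden solution, we match that solution within a factor

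$$O\big((1+\log(1/\varepsilon)+\log\log 2k)^5\big).$$

The algorithm returns exactly $k$ disjoint clusters and makes no structural assumption on $G$ or $H$. In particular, for fixed $k$ and $\varepsilon$, labels from an optimal solution give a **constant-factor approximation, in nearly-linear time when $G$ is unweighted**. Without labels, a recent preprint shows that every constant factor is NP-hard already for $k=2$ [Ope26].

## 2 Problem definition

The problem has three components.

**1.** A *must-link graph* $G$ on a set $V$ of $n$ nodes, with positive integer edge weights of total $W$. We write $w(A,B)$ for the weight between disjoint sets, and $\mathrm{cut}(S)=w(S,V\setminus S)$.

**2.** A *cannot-link graph* $H$ on $V$, with edge set $E_H$, positive integer weights of total $W_H$, and cut function $\mathrm{cut}_H$.

**3.** An *$\varepsilon$-sample* of a hidden solution. The hidden solution consists of disjoint nonempty sets $C_1,\dots,C_k$, with $k\ge2$. Nodes of $C_i$ have label $i$, and all other nodes have label $0$. Each node reveals its label independently with probability $\varepsilon\in(0,1]$. The algorithm knows $k$ and $\varepsilon$.

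The graph $G$ and the hidden solution are fixed before the sample is drawn. The graph $H$ may depend on the sample.

Following [CKC+16], the *badness* of a set is

$$\phi(S)=\mathrm{cut}(S)/\mathrm{cut}_H(S),$$

which is infinite if $\mathrm{cut}_H(S)=0$. We seek disjoint sets $S_1,\dots,S_k$, not necessarily covering $V$, with $\max_i\phi(S_i)$ small. We compare this value with $\max_i\phi(C_i)$, which we assume is finite. The hidden solution need not be optimal.

## 3 Re-thinking labels

Labels are usually converted into pairwise constraints. We use them as a poll. If a distribution on $V$ is spread over many more than $1/\varepsilon$ nodes, the sample estimates how it divides among the hidden clusters. We therefore want to give each node a well-spread distribution that tends to lie in the node's own cluster.

A short random walk rarely crosses a small cut, but it may fail to spread. In that case a Cheeger sweep finds a small set of conductance at most $1/4$. We contract it, after some repair, and walk again. Since we only ask for constant conductance, the square root in the Cheeger inequality costs only a constant. This leads to the following principle.

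> *A graph can be coarsened into small pieces until every piece can be polled.*

Inside a piece we use no labels, and we lose only a power of the logarithm of its size.

**Our approach.** We group the pieces by the outcome of their polls and decompose each piece recursively. The result is a tree that does not depend on $H$. Because the objective is a maximum, this single tree must be accurate for every hidden cluster, even when their cuts differ by many orders of magnitude. We then solve the $k$-way problem on the tree within a constant factor, without losing any cluster.

## 4 Related Work

For $k=2$ the problem is sparsest cut with general demands, which has an $O(\sqrt{\log n})$-approximation [CNR24]. For ordinary conductance and general $k$, higher-order Cheeger inequalities lose a square root [LOT14, Li26]. Louis and Makarychev [LM14] obtain a factor $O(\sqrt{\log n\log k})$ while giving up a constant fraction of the clusters.

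Our label models are the $k$-way versions of those introduced for Max-Cut and related problems in [CdG+24, GMM24]. Side information has also been used to improve a single cut [AL08] and in local clustering [BFY23]. We are not aware of an earlier guarantee independent of $n$ for the $k$-way objective on arbitrary graphs. Treating crowded and uncrowded neighborhoods separately is an idea found in work on convex hierarchies [CMM10, MT18].

Trees approximating all cuts within $\mathrm{polylog}(n)$ were introduced by Räcke [Räc02] and made constructive in [BKR03, HHR03, RST14]. Our procedures Split and Refine adapt the constructions of [Räc02, BKR03, HHR03]. We include their analysis because we need factors independent of the weights.

Contraction of boundary-linked sets appears in [GRST21], truncated walks in [ST13], and vote cancellation in [BM91]. Bottom-up algorithms for $k$-way isoperimetry on trees, with node weights in place of $H$, appear in [DJS13]. Our lower bound uses the connection between tree metrics and low-diameter partitions [Bar96].

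## 5 Algorithm and its derivation

### 5.1 Hierarchies

A *hierarchy* is a rooted tree $T$ whose leaves are the nodes of $V$. For a vertex $a$ of $T$, let $V_a$ be the set of leaves below it. The edge from $a$ to its parent has capacity $c(a)=\mathrm{cut}(V_a)$. At the root, $c=0$.

For a set $X$ of tree vertices, $\partial X$ is the set of tree edges leaving $X$. Define

$$\mathrm{cut}_T(C)=\min\{c(\partial X):X\cap V=C\}.$$

Cut functions are subadditive under symmetric difference. Up to complementation, $X\cap V$ is the symmetric difference of the sets $V_a$ below the edges of $\partial X$. Hence

$$\mathrm{cut}(C)\le \mathrm{cut}_T(C)\qquad\text{for all }C\subseteq V. \tag{1}$$

### 5.2 Linked sets

Fix an integer $m$ and put

$$N=m^4,\qquad \theta=m^{-2},\qquad t=\lceil 64\ln(4/\theta)\rceil .$$

We always take $m$ above an absolute constant, so that $8t^2\le m$. We use two known results, both on instances with at most $N$ nodes.

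**Fact 5.1** (sparsest cut [LLR95]). *There is $\beta=O(\log N)$ and a deterministic polynomial-time algorithm with the following property. Given capacities and demands on at most $N$ nodes, with cut functions $\mathrm{cap}$ and $\mathrm{dem}$, and given $s>0$, it either finds $A$ with $\mathrm{dem}(A)>s\,\mathrm{cap}(A)$, or correctly reports that $\mathrm{dem}(A)\le\beta s\,\mathrm{cap}(A)$ for all $A$.*

**Fact 5.2** (Cheeger sweep; see [LOT14]). *In a weighted graph with degrees $d$, let $f\ge0$ be nonzero with $\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2\le\rho\sum_ud_uf_u^2$. Then some nonempty set $S=\{f>s\}$, with $s\ge0$, has $\mathrm{cut}(S)\le\sqrt{2\rho}\,d(S)$.*

For $u\in P\subseteq V$, let $b_P(u)=w(\{u\},V\setminus P)$, so that $b_P(P)=\mathrm{cut}(P)$. For $A\subseteq P$ and $B=P\setminus A$, put

$$\mathrm{dem}_P(A)=\sum_{u\in P}b_P(u)\left|\mathbf 1_A(u)-\frac{|A|}{|P|}\right|=\frac{b_P(A)|B|+b_P(B)|A|}{|P|}.$$

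This is the cut function of the demands $(b_P(u)+b_P(v))/|P|$. We call $P$ *linked* if

$$\mathrm{dem}_P(A)\le\alpha\, w(A,P\setminus A)\quad\text{for all }A\subseteq P,\qquad\text{where }\alpha=4\beta\ln N=O(\log^2m).$$

**Split$(S)$**, for $|S|\le N$, applies Fact 5.1 to $G[S]$ and $\mathrm{dem}_S$ with $s=4\ln N$. If a cut is found, it recurses on both sides. The output is a partition of $S$ into linked sets.

### 5.3 Coarsening

The algorithm maintains a set $U$ of *unsettled* nodes, initially $V$. Every other node has already been assigned a label in $\{0,\dots,k\}$.

Coarsening maintains a partition of $V$ into *pieces*, initially singletons. Settled nodes remain singletons. A piece $P$ is *open* if $P\subseteq U$, $|P|<m$ and $\mathrm{cut}(P)>0$. The random walk on pieces moves from $P$ to $Q\ne P$ with probability $w(P,Q)/\mathrm{cut}(P)$.

The *exploration* from an open piece $P$ is this walk, run for at most $t$ steps and stopped as follows. Let $q_s^P(Q)$ be the probability that it makes an $s$-th step and that this step ends in $Q$. Put $q_0^P=\mathbf 1_P$. On arriving at $Q$ in step $s\ge1$:

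1. it **lands** and stops, if $Q$ is not open or $q_s^P(Q)<\theta$;
2. otherwise it **defers** to $Q$ and stops, if $\mathrm{cut}(Q)>\mathrm{cut}(P)/\theta$;
3. otherwise it is still **running**.

The unstopped walk is reversible with respect to the weights $\mathrm{cut}(\cdot)$. Therefore

$$\sum_{P\text{ open}}\mathrm{cut}(P)\,q_s^P(Q)\le\mathrm{cut}(Q)\qquad\text{for all }s,Q. \tag{2}$$

The piece $P$ is *stuck* if its exploration is still running after step $t$ with probability at least $1/4$. In that case a Cheeger sweep finds a family of open pieces whose union $S$ satisfies

$$|S|\le N,\qquad \mathrm{cut}(S)\le\tau/4,\qquad\text{where }\tau=\sum_{Q\subseteq S}\mathrm{cut}(Q) \tag{3}$$

(Lemma 8.3). A *merge* replaces this family by the parts of Split$(S)$. We merge until no piece is stuck.

Each piece $P\subseteq U$ then receives a distribution $\pi_P$ on $V$.

- If $P$ is not open, $\pi_P$ is uniform on $P$.
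- An open piece is *direct* if its exploration lands with probability at least $1/(8t)$. We condition on landing and take a uniform node of the piece reached.
- The other open pieces are *indirect*. Their explorations defer with probability at least $1/2$. We condition on deferring and draw from $\pi_Q$, where $Q$ is the piece reached.

The last rule is not circular, because deferring increases the cut.

### 5.4 Voting

Let $\gamma\in(0,1/2]$ be the allowed failure probability and $c_0$ a large absolute constant. For rounds $j=1,\dots,J=\lceil\log_2n\rceil$, set

$$p_j=\frac{\varepsilon}{2j^2},\qquad m_j=\left\lceil \frac{c_0\,j\log_2(k/\gamma)}{\varepsilon}\right\rceil^4 .$$

We first turn the sample into independent $p_j$-samples $R_j$. To do so, keep each revealed node with probability $(1-\prod_j(1-p_j))/\varepsilon\le1$. Give each kept node a set of rounds drawn from the product distribution with marginals $p_j$, conditioned on being nonempty.

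In round $j$ we coarsen afresh with $m=m_j$. Pieces $P\subseteq U$ with $\mathrm{cut}(P)=0$ are settled with label $0$. All other pieces $P\subseteq U$ hold simultaneous votes:

- a previously settled node $v$ casts weight $\pi_P(v)$ for its assigned label;
- a node $v\in U\cap R_j$ casts weight $\pi_P(v)/p_j$ for its revealed label.

Let $Z_P$ be the total weight cast. Cancel equal amounts of votes for different labels, in any order, until at most one label remains. If $Z_P<1/2$, the piece stays unsettled. Otherwise all its nodes are settled. They receive the remaining label if its remaining weight exceeds $Z_P/2$, and label $0$ if not.

Nodes still unsettled after round $J$ become singleton pieces with label $0$.

### 5.5 Building the hierarchy

Let $\widehat C_i$ be the set of nodes assigned label $i$. The children of the root of $T$ are the nonempty sets $\widehat C_i$. The children of $\widehat C_i$ are the pieces that were settled with label $i$. Below each piece we apply the following procedure recursively, with the parameter $m$ of the piece's round, until we reach singletons.

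**Refine$(P)$**, for a linked set with $2\le|P|\le N$, maintains a partition of $P$ that starts with singletons. Put $\mu_P(u)=b_Q(u)$, where $Q$ is the part containing $u$. If $\mu_P(P)=0$, stop. Otherwise apply Fact 5.1 to $G[P]$ with demands $\mu_P(u)\mu_P(v)/\mu_P(P)$ and $s=8\alpha+8$, and stop if no cut is found.

If a cut is found, let $A$ be a side with $|A|\le|P|/2$. Remove $A$ from all parts, add it as a new part, apply Split to every part, and repeat. The final parts are the children of $P$.

### 5.6 Partitioning

This is the only step that reads $H$. Fix $\lambda>0$ and process the vertices $a$ of $T$ bottom-up. Some vertices will be *marked*, and some will be *closed*.

1. Let $X_a$ consist of $a$ and the sets $X_b$ of its children $b$ that are not closed. Put $S_a=X_a\cap V$ and $\kappa(a)=\sum_{b\text{ child of }a}r(b)$.
2. Mark $a$ if $c(a)+\kappa(a)<\lambda\,\mathrm{cut}_H(S_a)$.
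3. Close $a$ if it is marked or $2c(a)\le\kappa(a)$.
4. Put $r(a)=c(a)$ if $a$ is closed, and $r(a)=\kappa(a)$ otherwise.

Start with $\lambda=1/W_H$ and double it until at least $k$ vertices are marked. Output $S_a$ for $k$ marked vertices.

## 6 A $k$-way guarantee

Throughout, the setting is that of Section 2, running times count arithmetic operations, and

$$\Lambda=\log_2\big(\varepsilon^{-1}\log_2(k/\gamma)\big).$$

**Theorem 6.1.** *Given an $\varepsilon$-sample, with probability at least $1-\gamma$ the following holds for all $H$ simultaneously. The algorithm returns $k$ disjoint sets with*

$$\max_i\phi(S_i)\le O(\Lambda^5)\,\max_i\phi(C_i).$$

*Its running time is*

$$(n+W)\cdot\mathrm{poly}\big(1/\varepsilon,\log((n+W)/\gamma)\big)+O\big((n+|E_H|)\log n\,\log((n+W)W_H)\big).$$

This follows at once from the next two theorems.

**Theorem 6.2.** *From $G$ and an $\varepsilon$-sample, the algorithm builds a hierarchy $T$ of depth $O(\log n)$ in time $(n+W)\cdot\mathrm{poly}(1/\varepsilon,\log((n+W)/\gamma))$. With probability at least $1-\gamma$,*

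$$\mathrm{cut}_T(C_i)\le O(\Lambda^5)\,\mathrm{cut}(C_i)\qquad\text{for all }i=1,\dots,k.$$

**Theorem 6.3.** *Let $T$ be any hierarchy of depth $D$, given with its capacities. Let $C_1,\dots,C_k$ be disjoint sets with $\mathrm{cut}_H(C_i)>0$. The partitioning step returns $k$ disjoint sets of badness at most*

$$18\max_i\frac{\mathrm{cut}_T(C_i)}{\mathrm{cut}_H(C_i)}$$

*in time $O((n+|E_H|)D\log((n+W)W_H))$.*

The method also tolerates wrong labels, at the price of a dependence on $\log\log n$.

**Theorem 6.4.** *Suppose instead that each node independently reports its true label with probability $\varepsilon$, and a uniformly random label in $\{0,\dots,k\}$ otherwise. With a modified vote, Theorems 6.1 and 6.2 hold with $\Lambda=\log_2(\varepsilon^{-1}\log_2(n/\gamma))$ and an extra factor $k$ in the running time.*

For small constant $\gamma$, the factor in Theorem 6.2 is optimal up to its exponent.

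**Theorem 6.5.** *Let $\varepsilon\le1/2$ and $d=\lfloor\log_2(\ln k/(2\varepsilon))\rfloor\ge1$. There is an unweighted graph with the following property. For every procedure that builds a hierarchy from an $\varepsilon$-sample, there is a hidden solution for which, with probability at least $1/200$, some $i$ has $\mathrm{cut}_T(C_i)\ge(d/80)\,\mathrm{cut}(C_i)>0$.*

The proofs are in Section 8.

## 7 Final Remarks

Random labels remove the dependence on the graph from the approximation ratio of $k$-way constrained clustering. The result includes the standard problem in which $H$ has weights proportional to products of degrees. There $\mathrm{cut}_H$ can be computed from volumes, so the edges of $H$ need not be listed.

The guarantee concerns the objective value, and the returned sets need not resemble the hidden ones. The constants are large, and we make no claim about practical performance.

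Three questions remain open. The running time grows with the total weight of $G$, and one would like it to be nearly linear for arbitrary weights. We do not know whether the term $\log\log n$ is needed for noisy labels. Finally, the best exponent in Theorem 6.2 lies between $1$ and $5$.

## References

[AL08] R. Andersen, K. Lang. An algorithm for improving graph partitions. SODA 2008.

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.

[BFY23] A. Back de Luca, K. Fountoulakis, S. Yang. Local graph clustering with noisy labels. arXiv:2310.08031.

[BKR03] M. Bienkowski, M. Korzeniowski, H. Räcke. A practical algorithm for constructing oblivious routing schemes. SPAA 2003.

[BM91] R. Boyer, J. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning*, 1991.

[CdG+24] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, D. Panigrahi. Max-Cut with ε-accurate predictions. arXiv:2402.18263.

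[CKC+16] M. Cucuringu, I. Koutis, S. Chawla, G. Miller, R. Peng. Scalable constrained clustering: a generalized spectral method. arXiv:1601.04746.

[CMM10] M. Charikar, K. Makarychev, Y. Makarychev. Local global tradeoffs in metric embeddings. SIAM J. Comput., 2010.

[CNR24] A. Chang, A. Naor, K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931.

[DJS13] A. Daneshgar, R. Javadi, S. B. Shariat Razavi. Clustering and outlier detection using isoperimetric number of trees. Pattern Recognition, 2013.

[GMM24] S. Ghoshal, K. Makarychev, Y. Makarychev. Constraint satisfaction problems with advice. arXiv:2403.02212.

[GRST21] G. Goranci, H. Räcke, T. Saranurak, Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. SODA 2021.

[HHR03] C. Harrelson, K. Hildrum, S. Rao. A polynomial-time tree decomposition to minimize congestion. SPAA 2003.

[Li26] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.

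[LLR95] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica, 1995.

[LM14] A. Louis, K. Makarychev. Approximation algorithm for sparsest k-partitioning. SODA 2014.

[LOT14] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.

[MT18] P. Manurangsi, L. Trevisan. Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems. arXiv:1807.09898.

[Ope26] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[Räc02] H. Räcke. Minimizing congestion in general networks. FOCS 2002.

[RST14] H. Räcke, C. Shah, H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. SODA 2014.

[ST13] D. Spielman, S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. SIAM J. Comput., 2013.

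## 8 Proof of the $k$-way guarantee

### 8.1 Split and Refine

For a nonempty set $P$ with $|P|\le N$, define the *potential*

$$\psi(P)=g(P)\,\mathrm{cut}(P),\qquad g(P)=1+\frac{\ln|P|}{\ln N}\in[1,2].$$

Put $\psi(\emptyset)=0$. The potential of a partition is the sum over its parts.

**Lemma 8.1.** *The output of Split$(S)$ has potential at most $\psi(S)$.*

**Proof.** Suppose $P$ is divided into $A$ and $B$. Using $\ln(1/x)\ge1-x$,

$$\begin{aligned}\psi(A)+\psi(B)-\psi(P)&\le4w(A,B)-\frac{b_P(A)\ln\frac{|P|}{|A|}+b_P(B)\ln\frac{|P|}{|B|}}{\ln N}\\&\le4w(A,B)-\frac{\mathrm{dem}_P(A)}{\ln N}.\end{aligned}$$

This is negative for every cut that Split makes. ∎

**Lemma 8.2.** *Refine$(P)$ makes at most $2\,\mathrm{vol}(P)$ updates, where $\mathrm{vol}(P)$ is the sum of the degrees in $P$. Its final parts are linked and have size at most $|P|/2$. Moreover,*

$$\min\{\mu_P(A),\mu_P(P\setminus A)\}\le O(\log^3m)\,w(A,P\setminus A)\qquad\text{for all }A\subseteq P. \tag{4}$$

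**Proof.** The demand across a cut $A$ is $\mu_P(A)\mu_P(P\setminus A)/\mu_P(P)$. This lies between half the minimum in (4) and the minimum itself. So (4) holds at termination, by Fact 5.1. The claims on linkedness and size hold after every update.

Consider an update with set $A$, and put $z=w(A,P\setminus A)$. Then $\mu_P(A)>(8\alpha+8)z$. Since $P$ is linked and $|A|\le|P|/2$, we have $b_P(A)\le2\alpha z$, and hence $\psi(A)\le(4\alpha+2)z$.

For each old part $Q$,

$$\mathrm{cut}(Q\setminus A)=\mathrm{cut}(Q)-b_Q(Q\cap A)+w(Q\cap A,Q\setminus A),$$

and therefore

$$\psi(Q\setminus A)\le\psi(Q)-b_Q(Q\cap A)+2w(Q\cap A,Q\setminus A).$$

Summing over $Q$ and using Lemma 8.1, the potential changes by at most

$$-\mu_P(A)+(4\alpha+4)z\le-\mu_P(A)/2\le-1/2,$$

because $\mu_P(A)$ is a positive integer. The initial potential is $\mathrm{vol}(P)$. ∎

### 8.2 Coarsening

**Lemma 8.3.** *If a piece is stuck, a family satisfying (3) can be found from its exploration. Coarsening takes time $(n+W)\,\mathrm{poly}(m,\log(n+W))$, and all its pieces are linked and have size at most $N$.*

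**Proof.** *Finding the family.* Let $P$ be stuck. Let $\mathcal A$ be the family of pieces at which its exploration can be running at some time, including $P$. Then $|\mathcal A|\le1+t/\theta$, so these pieces contain at most $N$ nodes in total.

Let $\mathcal B$ consist of the pieces at which it can be running after step $t$. There are at most $1/\theta$ of them, each with cut at most $\mathrm{cut}(P)/\theta$.

Let $M$ be the walk matrix restricted to $\mathcal A$. It is nonnegative, and self-adjoint for the inner product weighted by $\mathrm{cut}(\cdot)$. Its norm is therefore its largest eigenvalue $\nu$. By Cauchy–Schwarz,

$$\mathrm{cut}(P)/4\le\langle\mathbf 1_P,M^t\mathbf 1_{\mathcal B}\rangle\le\nu^t\,\mathrm{cut}(P)/\theta .$$

Thus $1-\nu\le\ln(4/\theta)/t\le1/64$.

In the graph obtained by contracting the pieces, $1-\nu$ is the least Rayleigh quotient of a function supported on $\mathcal A$. In time $\mathrm{poly}(m,\log(n+W))$ we compute such a function with quotient at most $1/32$. Fact 5.2, applied to its absolute value, gives (3).

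*Progress.* A merge removes potential at least $\tau$. By Lemma 8.1 it adds at most $\psi(S)\le\tau/2$. The initial potential is $2W$, so the values $\tau$ of all merges sum to at most $4W$. Every new piece comes from Split, so it is linked and has size at most $N$.

*Time.* Computing all probabilities of the exploration from $P$ takes time $\mathrm{cut}(P)\,\mathrm{poly}(m)$. Indeed, each step scans the boundary edges of at most $1/\theta$ pieces, each with at most $\mathrm{cut}(P)/\theta$ such edges.

View a step as the choice of a boundary edge, so that it arrives at a particular node. Say that $P$ *watches* $v$ if $v\in P$, or if some step of its exploration arrives at $v$ with probability at least $\theta/m$. An open piece has fewer than $m$ nodes. So it contains a watched node whenever some step reaches it with probability at least $\theta$.

Suppose a merge takes place on a set $S$ containing no node watched by $P$. By induction on the step, the arrival probability at every node is unchanged, and every arrival in $S$ lands, both before and after the merge. Hence the nodes watched by $P$, and whether $P$ is stuck, do not change.

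After a merge we therefore recompute only the explorations from new pieces and from surviving pieces that watch a node of $S$. The new pieces have total cut at most $\tau$. By (2), the watching pieces have total cut at most $\tau tm/\theta$.

Every boundary edge of a new piece is either an old boundary edge or one of the at most $N^2$ edges inside $S$. So a merge, together with the updates to boundary lists and watch lists, costs $\tau\,\mathrm{poly}(m,\log(n+W))$. Summing over merges, and recomputing every exploration once at the end, gives the stated bound. ∎

For a node $u$ in a piece $P$, write $b(u)=b_P(u)$. For $C\subseteq V$, let $\Delta(C)$ be the weight of the edges that are cut by $C$ and have an endpoint in $U$.

The next lemma is the central estimate. It holds for all sets $C$ at once.

**Lemma 8.4.** *After coarsening, the following hold.*

*(a) If $P\subseteq U$ and $\mathrm{cut}(P)>0$, then $\pi_P(v)\le1/m$ for every $v\in U$.*

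*(b) There is $\Gamma=O(\log^5m)$, with $\Gamma\ge1$, such that for every $C\subseteq V$,*

$$\sum_{P\subseteq U}\sum_{u\in P}b(u)\,|\mathbf 1_C(u)-\pi_P(C)|\le\Gamma\,\Delta(C).$$

**Proof.** (a) A piece in $U$ that has positive cut and is not open has at least $m$ nodes. A uniform choice within it gives each node probability at most $1/m$.

An exploration lands at a given open piece with probability at most $t\theta$. For a direct piece, conditioning raises this to at most $8t^2\theta\le1/m$. The distributions of indirect pieces are mixtures of those of direct pieces.

(b) Write $\Delta=\Delta(C)$ and $x_P=|C\cap P|/|P|$. Linkedness gives

$$\sum_{P\subseteq U}\sum_{u\in P}b(u)\,|\mathbf 1_C(u)-x_P|\le\alpha\Delta. \tag{5}$$

Let $\Theta=\sum w(Q,Q')|x_Q-x_{Q'}|$, summed over unordered pairs of pieces of which at least one lies in $U$. The triangle inequality on each edge, together with (5), gives $\Theta\le(\alpha+1)\Delta$.

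For open $P$, let $e_P$ be the expected sum of the absolute changes of $x$ along its exploration. Applying (2) at each step gives

$$\sum_{P\text{ open}}\mathrm{cut}(P)\,e_P\le2t\,\Theta. \tag{6}$$

Put $y_P=|x_P-\pi_P(C)|$, which is zero if $P$ is not open. Let $f_P(Q)$ be the probability that the exploration from $P$ defers to $Q$. The definition of $\pi_P$ gives

$$y_P\le\begin{cases}8t\,e_P&\text{if $P$ is direct,}\\ 2e_P+2\sum_Qf_P(Q)\,y_Q&\text{if $P$ is indirect.}\end{cases} \tag{7}$$

Let $I(Q)=\sum_P\mathrm{cut}(P)f_P(Q)$. By (2), $I(Q)\le t\,\mathrm{cut}(Q)$. To control long chains of deferrals, we show that

$$I(Q)\le\mathrm{cut}(Q)/8\qquad\text{if $Q$ is indirect.} \tag{8}$$

Fix $s\le t$. Consider a trajectory $P=Q_0,\dots,Q_s=Q$ along which the exploration from $P$ defers to $Q$. All of $Q_0,\dots,Q_{s-1}$ have cut at most $\mathrm{cut}(P)/\theta<\mathrm{cut}(Q)$. So the exploration from $Q$ cannot defer anywhere along the reversed trajectory.

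By (2), $q_s^Q(P)\le\mathrm{cut}(P)/\mathrm{cut}(Q)<\theta$. Hence, if the unstopped walk from $Q$ follows the reversed trajectory, the exploration from $Q$ has landed by step $s$.

For fixed $s$, these reversed trajectories, over all $P$, are disjoint events. Since $Q$ is indirect, their total probability is less than $1/(8t)$. By reversibility, deferrals at step $s$ contribute at most $\mathrm{cut}(Q)/(8t)$ to $I(Q)$. Summing over $s$ proves (8).

Let $B_1$ and $B_2$ be the sums of $\mathrm{cut}(P)y_P$ over the direct and the indirect pieces, respectively. By (6)–(8),

$$B_1\le16t^2\Theta,\qquad B_2\le4t\Theta+2tB_1+B_2/4 .$$

Thus $B_1+B_2=O(t^3\alpha)\Delta=O(\log^5m)\Delta$. Adding (5) finishes the proof. ∎

### 8.3 One round of voting

Fix $i\ge1$ and a round, with parameters $p$ and $m$. Condition on all earlier rounds. The pieces and their distributions are then fixed, and the current sample is independent of them.

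Define the *hybrid cluster*

$$C=(C_i\cap U)\cup\{v\notin U: v\text{ was assigned label }i\},$$

and put $\Delta=\Delta(C)$. Let $U'$, $C'$ and $\Delta'$ be the corresponding objects after the round. For $u\in U$, put $F_u=|\mathbf 1_{C'}(u)-\mathbf 1_C(u)|$.

**Lemma 8.5.** *Let $pm\ge8$ and $\delta=e^{-pm/8}$. Each piece stays unsettled with probability at most $\delta$. With probability at least $1-604\,\Gamma\delta$,*

$$\Delta'\le\Delta/2\qquad\text{and}\qquad\sum_{u\in U}b(u)F_u\le101\,\Gamma\Delta .$$

**Proof.** Pieces with zero cut are always settled and have $b=0$, so we ignore them.

By Lemma 8.4(a), the votes of unsettled nodes are independent variables in $[0,1/(pm)]$. The votes of settled nodes are constants, which we may regard as sums of constants in the same interval. Since $\mathbb E Z_P=1$, the Chernoff bound gives $\Pr[Z_P<1/2]\le\delta$.

Call $P$ *wrong* if it is settled in this round and either

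- $\pi_P(C)\le1/100$ and it receives label $i$, or
- $\pi_P(C)\ge99/100$ and it does not receive label $i$.

A settled piece can receive label $i$ only if $i$ has more than half the votes. It must receive label $i$ if $i$ has more than three quarters of them.

Put $a=\min\{\pi_P(C),1-\pi_P(C)\}$. If $P$ is wrong, then $a\le1/100$, and the side of $C$ with mass $a$ casts weight at least $Z_P/4\ge1/8$. Its expected weight is $a$. For $a\le1/100$, the Chernoff bound gives

$$\Pr[P\text{ wrong}]\le(8ea)^{pm/8}\le(100a/e)^{pm/8}\le100\,a\,\delta .$$

For $u\in P$, let $h_u=|\mathbf 1_C(u)-\pi_P(C)|$, so that $h_u\ge a$. If $F_u=1$ and $P$ is not wrong, then $h_u\ge1/100$. Hence

$$F_u\le100h_u+\mathbf 1[P\text{ wrong}],\qquad\Pr[P\text{ wrong}]\le100\,\delta h_u. \tag{9}$$

By Lemma 8.4(b), $\sum_ub(u)h_u\le\Gamma\Delta$. Let $Y$ be the total cut of the wrong pieces. Then

$$\sum_ub(u)F_u\le100\,\Gamma\Delta+Y,\qquad \mathbb EY\le100\,\delta\,\Gamma\Delta .$$

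Now consider an edge $uv$ counted in $\Delta'$, with $u\in U'$. Edges already cut by $C$ contribute at most $2\delta\Delta$ in expectation. If the edge was not cut by $C$, then $F_v=1$, and $v$ lies in a different piece from $u$. By (9),

$$\Pr[u\in U'\text{ and }F_v=1]\le100h_v\,\delta+100\,\delta h_v .$$

So $\mathbb E\Delta'\le2\delta\Delta+200\,\delta\,\Gamma\Delta$, and $\mathbb E[\Delta'+Y]\le302\,\Gamma\delta\Delta$.

By Markov's inequality, $\Delta'+Y\le\Delta/2$ with probability at least $1-604\,\Gamma\delta$. If $\Delta=0$, this holds almost surely. Both conclusions follow. ∎

### 8.4 The quality of the hierarchy

In this subsection, "piece" means a piece at the moment it was settled, and $m_P$ is its parameter. These pieces partition $V$. Let $F_u=1$ if $u\in C_i\,\triangle\,\widehat C_i$, and $F_u=0$ otherwise. This agrees with the earlier definition in the round in which $u$ was settled.

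**Lemma 8.6.** *For every assignment of labels to the pieces,*

$$\mathrm{cut}_T(C_i)\le\mathrm{cut}(C_i)+2\sum_ub(u)F_u+\sum_PO(\log^4m_P)\,w(P\cap C_i,P\setminus C_i).$$

**Proof.** We construct a set $X$ of tree vertices with $X\cap V=C_i$. Among the root and its children, include only $\widehat C_i$. Include a leaf if it lies in $C_i$. Include a non-leaf set $Q$ at or below a piece if $\mu_Q(Q\cap C_i)\ge\mu_Q(Q\setminus C_i)$.

Say that a node of $Q$ *agrees* with $Q$ if both are in $X$ or both are outside $X$. Let $o(Q)$ be the $\mu_Q$-weight of the nodes that disagree with $Q$, with $o=0$ at leaves. Below a piece $P$ there are $O(\log m_P)$ levels, so (4) gives

$$\sum_{Q\text{ at or below }P}o(Q)\le O(\log^4m_P)\,w(P\cap C_i,P\setminus C_i).$$

Suppose the edge above such a set $Q$ lies in $\partial X$. Its capacity is $b_Q(Q)$. Since $b_Q\le\mu_Q$ for non-leaves, the nodes that disagree with $Q$ contribute at most $o(Q)$. For the nodes that agree with $Q$ there are two cases.

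- If $Q$ lies strictly below a piece, they disagree with its parent $Q'$, and $b_Q=\mu_{Q'}$ on $Q$. Over all children of $Q'$, they contribute at most $o(Q')$.
- If $Q$ is a piece, they have $F_u=1$.

These edges therefore cost at most $2\sum_Qo(Q)+\sum_ub(u)F_u$.

It remains to bound the edge above $\widehat C_i$. An edge of $G$ cut by $\widehat C_i$ joins two different pieces. Either it is cut by $C_i$, or it has an endpoint with $F_u=1$. So $\mathrm{cut}(\widehat C_i)\le\mathrm{cut}(C_i)+\sum_ub(u)F_u$. ∎

**Proof of Theorem 6.2.** Write $\Gamma_j$ and $\delta_j$ for the quantities of round $j$. Our parameters satisfy

$$p_jm_j\ge\tfrac12c_0^2\,\log_2^2(k/\gamma)\,\sqrt{m_j},\qquad \sqrt{m_j}\ge j,\qquad \Gamma_j=O(\log^5m_j).$$

For $c_0$ large enough, it follows that $604\,k\,\Gamma_j\delta_j\le\gamma2^{-j-1}$.

With probability at least $1-\gamma/2$, the conclusion of Lemma 8.5 thus holds for all clusters in all rounds. The probability that some node survives round $J$ is at most $n\delta_J\le\gamma/2$. Assume that neither failure occurs.

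Fix $i$, and let $\Delta_j$ be the value of $\Delta$ at the start of round $j$. Then $\Delta_j\le2^{1-j}\mathrm{cut}(C_i)$. The hybrid cluster coincides with $C_i$ on $U$, so the pieces settled in round $j$ satisfy

$$\sum_Pw(P\cap C_i,P\setminus C_i)\le\Delta_j .$$

Since $\log m_j=O(\Lambda+\log j)$, Lemmas 8.5 and 8.6 give

$$\mathrm{cut}_T(C_i)\le\mathrm{cut}(C_i)\Big(1+\sum_{j\ge1}O\big((\Lambda+\log j)^5\big)2^{1-j}\Big)=O(\Lambda^5)\,\mathrm{cut}(C_i).$$

Sizes halve below the pieces, so the depth is $O(\log n)$.

For the running time, every $m_j$ is polynomial in $1/\varepsilon$ and $\log(n/\gamma)$. Lemma 8.3 bounds the cost of coarsening. Lemma 8.2 bounds the cost of Refine, since the volumes on each level sum to at most $2W$ and each update works on at most $N$ nodes.

A vote is summarized by its total weight, its remaining label and its remaining weight. Summaries can be scaled and combined by further cancellation. We first summarize the uniform distribution on every piece. We then treat the direct pieces, and finally the indirect pieces in decreasing order of cut. This costs no more than the explorations. ∎

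### 8.5 Partitioning the tree

**Proof of Theorem 6.3.** Fix $\lambda$. The root is closed because its capacity is zero. The sets $X_a$ of the closed vertices are the components obtained by deleting the edge above every closed vertex. In particular, the sets $S_a$ of the marked vertices are disjoint.

By induction, $c(\partial X_a)=c(a)+\kappa(a)$. By (1), every marked vertex therefore has $\phi(S_a)<\lambda$.

We claim that every set $X$ containing no marked vertex satisfies

$$\lambda\,\mathrm{cut}_H(X\cap V)\le9\,c(\partial X). \tag{10}$$

Let $\mathcal F_1$ be the set of closed vertices in $X$. Let $\mathcal F_2$ be the set of non-closed vertices whose parent edge lies in $\partial X$.

Then $X$ is the symmetric difference of the sets $X_a$ with $a\in\mathcal F_1\cup\mathcal F_2$. To check this at a vertex $z$, follow the path from $z$ to its nearest closed ancestor, which may be $z$ itself. We have $z\in X_a$ exactly for the vertices $a$ on this path, and membership in $X$ changes along it exactly at the edges of $\partial X$.

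No vertex of $\mathcal F_1\cup\mathcal F_2$ is marked. Hence

$$\lambda\,\mathrm{cut}_H(X\cap V)\le\sum_{a\in\mathcal F_1\cup\mathcal F_2}(c(a)+\kappa(a))\le\frac32\sum_{a\in\mathcal F_1}\kappa(a)+3\,c(\partial X).$$

Every vertex satisfies $r(a)\le2c(a)$. Summing the definition of $\kappa$ over $X$ therefore gives

$$\sum_{a\in X}\kappa(a)\le\sum_{a\in X}r(a)+2\,c(\partial X).$$

On $X\setminus\mathcal F_1$ we have $r=\kappa$, and on $\mathcal F_1$ we have $r\le\kappa/2$. So $\sum_{a\in\mathcal F_1}\kappa(a)\le4\,c(\partial X)$, which proves (10).

For each $i$, choose a set $Y_i$ of least cardinality among those attaining $\mathrm{cut}_T(C_i)$. For $i\ne j$, the set $Y_i\setminus Y_j$ has the same leaves as $Y_i$, and

$$c(\partial(Y_i\setminus Y_j))+c(\partial(Y_j\setminus Y_i))\le c(\partial Y_i)+c(\partial Y_j).$$

Both differences are thus optimal too. By minimality, the sets $Y_i$ are pairwise disjoint.

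Let $\Phi=\max_i\mathrm{cut}_T(C_i)/\mathrm{cut}_H(C_i)$. If $\lambda>9\Phi$, then (10) forces a marked vertex in each $Y_i$, so at least $k$ vertices are marked.

If $\Phi>0$, then $\Phi\ge1/W_H$, and the doubling stops with $\lambda\le18\Phi$. If $\Phi=0$, it stops at $\lambda=1/W_H$. Each returned set then has integer cut less than $1$, and hence badness $0$.

Since $\Phi\le2W$, we try $O(\log((n+W)W_H))$ values of $\lambda$. For each, scanning the edges of $H$ incident to $S_a$, for all $a$, takes time $O((n+|E_H|)D)$. ∎

### 8.6 Noisy labels

**Proof of Theorem 6.4.** Coarsen once, with $U=V$ and $m=\lceil c_0\varepsilon^{-2}\log_2(n/\gamma)\rceil$. Pieces with zero cut receive label $0$. For every other piece, put

$$\widehat a_{P,i}=\frac1\varepsilon\Big(\pi_P\{v: v\text{ reports }i\}-\frac{1-\varepsilon}{k+1}\Big).$$

Its mean is $\pi_P(C_i)$. By Lemma 8.4(a), $\sum_v\pi_P(v)^2\le1/m$. By Hoeffding's inequality, its error is at least $1/10$ with probability at most $2e^{-\varepsilon^2m/50}$. There are at most $n^2$ pairs $(P,i)$, so with probability at least $1-\gamma$ all errors are below $1/10$.

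Assign to $P$ a label $i\ge1$ with $\widehat a_{P,i}\ge0.7$ if one exists, and label $0$ otherwise. On the event above, $P$ receives label $i$ only if $\pi_P(C_i)>0.6$, and it receives label $i$ whenever $\pi_P(C_i)\ge0.8$. Hence

$$F_u\le5\,|\mathbf 1_{C_i}(u)-\pi_P(C_i)|\qquad\text{for }u\in P.$$

Lemmas 8.4(b) and 8.6 give $\mathrm{cut}_T(C_i)\le O(\log^5m)\,\mathrm{cut}(C_i)$ for all $i$, and Theorem 6.3 applies. Keeping $k$ scores for each piece accounts for the extra factor in the running time. ∎

### 8.7 The lower bound

**Proof of Theorem 6.5.** Let $G$ consist of $k$ disjoint copies of the cube $\{0,1\}^d$. Let $C_i$ be the half of the $i$-th cube on which coordinate $j_i$ equals $1$, where the $j_i$ are independent and uniform. Then $\mathrm{cut}(C_i)=2^{d-1}$.

A given cube contains no sampled node with probability at least $e^{-2\varepsilon2^d}\ge1/k$. So some cube contains none with probability at least $1-1/e$. Take the first such cube, and condition on the sample and on $T$. The coordinate of its cluster is still uniform.

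For $j=1,\dots,d$, let $Y_j$ attain $\mathrm{cut}_T$ for the half of this cube on which coordinate $j$ equals $1$. Put $\rho_j=c(\partial Y_j)/2^{d-1}$. Cutting off the leaves one by one shows that $\rho_j\le d$.

Give each tree edge a length equal to the number of sets $\partial Y_j$ that contain it. The resulting distance $\mathrm{dist}_T$ dominates the Hamming distance on the cube, and

$$2^{d-1}\sum_j\rho_j\ge\sum_{uv\text{ edge of the cube}}\mathrm{dist}_T(u,v).$$

Cut the tree at all points whose distance from the root is congruent to a uniformly random offset modulo $d/20$. Two leaves $u,v$ are separated with probability at most $20\,\mathrm{dist}_T(u,v)/d$.

Every component has diameter at most $d/10$. Its cube nodes lie in a Hamming ball of that radius, so there are at most $2^{d/2}$ of them. By the edge-isoperimetric inequality, $s$ nodes of the cube span at most $(s\log_2s)/2$ edges. Hence at least half of the $d\,2^{d-1}$ edges of the cube are separated.

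It follows that $\sum_j\rho_j\ge d^2/40$. Since $\rho_j\le d$, at least a $1/80$ fraction of the coordinates have $\rho_j\ge d/80$.

The event in the theorem therefore has probability at least $(1-1/e)/80>1/200$ for the random hidden solution. By averaging, the same bound holds for some fixed hidden solution. ∎
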